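\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\p}{\bm{p}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\z}{\bm{z}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\e}{\bm{e}}
\newcommand{\pU}{\hat p^{\,\mathrm{U}}_{i,\nu}}
\newcommand{\pH}{\hat p^{\,\mathrm{HB}}_{i,\nu}}
\newcommand{\PU}{\hat{\bm{p}}^{\mathrm{U}}}
\newcommand{\PH}{\hat{\bm{p}}^{\mathrm{HB}}}
\newcommand{\av}[1]{\Big\langle #1 \Big\rangle_{\!\z}}

\begin{document}
\title{A Short Proof of Hierarchical Bayes Dominance\\
for Negative Multinomial Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura and Kubokawa proved that a hierarchical Bayes estimator of several
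negative multinomial probability vectors dominates the UMVU estimator under
standardized squared error loss. In this paper, a shorter, self-contained proof
is given. First, the risk improvement is written as a square plus a cross term,
and the square is set aside. Next, the cross term is shown to be nonnegative by
Jensen's inequality, Chebyshev's sum inequality, and an elementary moment bound.
The argument also removes one of the two restrictions on the hyperparameters in
the original theorem and yields a lower bound for the improvement.

\medskip\noindent
\emph{Key words and phrases:} dominance, hierarchical prior, negative
multinomial distribution, Pythagorean inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Bayesian shrinkage for count data under standardized squared error loss goes
back to Clevenson and Zidek (1975), whose results for Poisson means were
extended by Ghosh and Parsian (1981). Hudson (1978) and Hwang (1982) obtained
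improved estimators in discrete exponential families, and Tsui (1986) did so for
the mean of a negative multinomial vector. For negative multinomial
probabilities, Hamura and Kubokawa (2020a) introduced a hierarchical prior and
showed that the resulting estimator improves on the uniformly minimum variance
unbiased (UMVU) estimator. That result, their Theorem~3.1, is the subject of
this paper.

The model is as follows. Let $r>0$ and $m,N\in\mathbb N$ be known, and let
$\mathbb N_0=\{0,1,2,\dots\}$. The unknown parameter is an $m\times N$ matrix
$\p=(p_{i,\nu})$ with positive entries such that
$p_{0,\nu}=1-\sum_{i=1}^m p_{i,\nu}>0$ for each $\nu$. We observe a matrix
$\X=(X_{i,\nu})$ with independent negative multinomial columns, so that
\begin{align}
P(\X=\x)=\prod_{\nu=1}^N\Big\{\frac{\Gamma(r+z_\nu)}{\Gamma(r)}\,p_{0,\nu}^{\,r}
\prod_{i=1}^m\frac{p_{i,\nu}^{\,x_{i,\nu}}}{x_{i,\nu}!}\Big\},
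\qquad \x\in\mathbb N_0^{m\times N}. \label{eq:model}
\end{align}
Throughout, $z_\nu=\sum_{i=1}^m x_{i,\nu}$ and $Z_\nu=\sum_{i=1}^m X_{i,\nu}$
are the column totals, collected in the vectors $\z$ and $\Z$. For a given
$n\in\{1,\dots,N\}$, the first $n$ columns of $\p$ are estimated under the loss
\begin{align}
L_n(\bm d,\p)=\sum_{\nu=1}^n\sum_{i=1}^m\frac{(d_{i,\nu}-p_{i,\nu})^2}{p_{i,\nu}}.
\label{eq:loss}
\end{align}
The UMVU estimator $\PU$ has entries $\pU=X_{i,\nu}/(r+Z_\nu-1)$, read as zero
when $X_{i,\nu}=0$.

The hierarchical Bayes estimator $\PH$ depends on $\alpha>0$, $\beta\ge0$, and a
positive function $g$. Hamura and Kubokawa (2020a) showed that it dominates
$\PU$ if the posterior is proper, $g$ is bounded, smooth, and nonincreasing, and
\begin{align}
\alpha+1\le\min\{n(m-2),\ nm/2+\beta r\}. \label{eq:old}
\end{align}
Their proof extends a technique that Komaki (2015) developed for Poisson
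processes with unequal durations; see also Hamura and Kubokawa (2020b). It
expands the loss around $\PU$, which produces a quadratic term of unfavorable
sign. Three sums of ratios of integrals are then bounded separately, with
second-order terms retained in order to absorb the quadratic one. Hamura (2022)
later treated empirical Bayes estimation and hierarchical Bayes prediction in
unbalanced models, but referred to the earlier paper for hierarchical Bayes
point estimation. We know of no other proof of the theorem.

We expand the loss around $\PH$ instead. This gives
\begin{align}
L_n(\PU,\p)-L_n(\PH,\p)
=\sum_{\nu=1}^n\sum_{i=1}^m\frac{(\pU-\pH)^2}{p_{i,\nu}}
+2\sum_{\nu=1}^n\sum_{i=1}^m(\pU-\pH)\Big(\frac{\pH}{p_{i,\nu}}-1\Big).
\label{eq:expand}
\end{align}
The square now has the favorable sign and need not be evaluated. The unbiased
estimate of the cross term has a positive and a negative part, and one
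application of Jensen's inequality puts them over a common denominator. The
second entry of the minimum in \eqref{eq:old} never arises.

Section~\ref{sec:hb} describes the estimator, states the dominance theorem in
its strengthened form, and explains which ingredients come from earlier work.
The Appendix contains all the proofs, none of which relies on a result of the
papers cited above.

\section{Hierarchical Bayes Estimation}
\label{sec:hb}
We express the estimator through the posterior distribution of a scalar mixing
variable (Section~\ref{subsec:prior}) and then compare its risk with that of
$\PU$ (Section~\ref{subsec:dom}).

\subsection{The prior and the estimator}
\label{subsec:prior}
Let $\alpha>0$ and $\beta\ge0$, and let $g\colon(0,\infty)\to(0,\infty)$ be
measurable. The prior used in Theorem~3.1 of Hamura and Kubokawa (2020a) is
\begin{align}
\pi(\p)=\int_0^\infty t^{\alpha-1}e^{-\beta t}g(t)
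\prod_{\nu=1}^N p_{0,\nu}^{\,t-m-1}\,dt. \label{eq:prior}
\end{align}
For $r\ge m$, $\z\in\mathbb N_0^N$, and $t>0$, put
\begin{align}
f_{\z}(t)=t^{\alpha-1}e^{-\beta t}g(t)
\prod_{\nu=1}^N\frac{\Gamma(t+r-m)}{\Gamma(t+r+z_\nu)}
=t^{\alpha-1}e^{-\beta t}g(t)
\prod_{\nu=1}^N\prod_{k=1}^{z_\nu+m}\frac{1}{t+r+z_\nu-k}. \label{eq:f}
\end{align}
We work under the assumption
\begin{align}
r\ge m\qquad\text{and}\qquad\int_0^\infty f_{\bm 0}(t)\,dt<\infty.
\label{eq:proper}
\end{align}
For $\z=\bm0$, the product in \eqref{eq:f} is of exact order $t^{-Nm}$ at
infinity. At zero it is of exact order $1$ if $r>m$ and $t^{-N}$ if $r=m$. For
bounded $g$, therefore, \eqref{eq:proper} says that $r\ge m$, that
$\int_1^\infty t^{\alpha-Nm-1}e^{-\beta t}g(t)\,dt<\infty$, and, when $r=m$,
that $\int_0^1t^{\alpha-N-1}e^{-\beta t}g(t)\,dt<\infty$. This is exactly the
propriety assumption of the original theorem.

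If $\e_\nu$ is the $\nu$th unit vector of $\mathbb R^N$, then
\begin{align}
f_{\z+\e_\nu}(t)=\frac{f_{\z}(t)}{r+z_\nu+t}. \label{eq:rec}
\end{align}
Hence every $f_{\z}$ is integrable under \eqref{eq:proper}, and so is
$tf_{\z}(t)$ when $\z\ne\bm0$. We write $\langle\,\cdot\,\rangle_{\z}$ for
expectation over a variable $T$ with density proportional to $f_{\z}$, and set
$\delta(\z)=\langle T\rangle_{\z}$. This quantity is positive, and it is finite
for $\z\neq\bm0$. The estimator $\PH$ has entries
\begin{align}
\pH=\frac{X_{i,\nu}}{r+Z_\nu-1+\delta(\Z)}, \label{eq:HB}
\end{align}
again read as zero when $X_{i,\nu}=0$. The next lemma is due to Hamura and
Kubokawa (2020a); we include a proof for completeness.

\begin{lem}
\label{lem:bayes}
Under \eqref{eq:proper}, the prior \eqref{eq:prior} gives a proper posterior,
and $\PH$ minimizes the posterior expectation of the loss \eqref{eq:loss}.
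\end{lem}

\subsection{Dominance result}
\label{subsec:dom}
Besides the recursion \eqref{eq:rec}, the risk comparison uses only the
following property of the densities $f_{\z}$.

\begin{lem}
\label{lem:moment}
If \eqref{eq:proper} holds and $g$ is nonincreasing, then for every
$\z\in\mathbb N_0^N\setminus\{\bm0\}$,
\begin{align*}
\sum_{\nu=1}^N(z_\nu+m)\av{\frac{T^2}{r+z_\nu+T}}\le(\alpha+1)\,\delta(\z).
\end{align*}
\end{lem}

\begin{thm}
\label{thm:main}
Let $n\in\{1,\dots,N\}$. Suppose that \eqref{eq:proper} holds, that $g$ is
nonincreasing, and that
\begin{align}
\alpha+1\le n(m-2). \label{eq:new}
\end{align}
Then the hierarchical Bayes estimator $\PH$ dominates $\PU$ under the loss
\eqref{eq:loss}. More precisely, for every $\p$,
\begin{align}
E[L_n(\PU,\p)]-E[L_n(\PH,\p)]
\ge E\Big[\sum_{\nu=1}^n\sum_{i=1}^m\frac{(\pU-\pH)^2}{p_{i,\nu}}\Big]>0.
\label{eq:pyth}
\end{align}
\end{thm}

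\noindent
Since \eqref{eq:old} implies \eqref{eq:new}, this contains Theorem~3.1 of Hamura
and Kubokawa (2020a), including the cases $n<N$ and $r=m$. The bound on $\alpha$
is strictly larger than theirs when $\beta r<n(m-4)/2$. For instance, with
$(r,m,N,n)=(8,7,3,3)$, $\beta=0$, and $g\equiv1$, it rises from $9.5$ to $14$.
Also, $g$ need be neither smooth nor bounded.

\begin{remark}
Several ingredients are taken from the proof of Hamura and Kubokawa (2020a): the
identity of Hudson (1978), the splitting $st/(s+t)=t-t^2/(s+t)$, and the use of
Chebyshev's sum inequality across columns. A version of Lemma~\ref{lem:moment}
also appears there, obtained by integration by parts; we use Tonelli's theorem,
so that there are no boundary terms to examine. The new points are the reduction
to the cross term in \eqref{eq:expand} and the comparison of its two parts
through the common weight $w_\nu$ in \eqref{eq:A} and \eqref{eq:B} below. They
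eliminate the bound on the quadratic term, the second-order corrections, the
terms involving $\beta$, and the final step in which these are balanced against
one another.
\end{remark}

\begin{remark}
The Pythagorean inequality \eqref{eq:pyth} has a well-known normal counterpart.
If $\bm Y\sim\mathrm N(\bm\theta,\bm I)$ and $\bm d=\bm Y+\nabla\log M(\bm Y)$
is the Bayes estimator with marginal density $M$, then under regularity
conditions
$E[(\bm Y-\bm d)'(\bm d-\bm\theta)]=-E[\Delta M(\bm Y)/M(\bm Y)]$ (Stein 1981).
Thus the sign condition checked below plays the part of superharmonicity of the
marginal. For superharmonic priors in Poisson prediction, see Li and Komaki
(2022). The analogy is not used in the proof.
\end{remark}

\section{Appendix}
The two lemmas and the theorem are proved in turn. Given $\z$, we abbreviate
$s_\nu=r+z_\nu$.

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:bayes}.}\ \
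Regard $t$ in \eqref{eq:prior} as the value of a latent variable $T$. Given
$\X=\x$, the joint density of $(\p,T)$ is proportional to
\begin{align*}
t^{\alpha-1}e^{-\beta t}g(t)\prod_{\nu=1}^N
\Big(p_{0,\nu}^{\,t+r-m-1}\prod_{i=1}^m p_{i,\nu}^{\,x_{i,\nu}}\Big).
\end{align*}
For fixed $t$, the $\nu$th factor is a Dirichlet kernel with parameters
$(t+r-m,x_{1,\nu}+1,\dots,x_{m,\nu}+1)$. Integrating out $\p$ leaves a constant
multiple of $f_{\z}(t)$, so the posterior is proper. The Dirichlet mean of
$1/p_{i,\nu}$ is $(s_\nu-1+t)/x_{i,\nu}$ if $x_{i,\nu}\ge1$ and is infinite
otherwise. Thus $1/E[1/p_{i,\nu}\mid\X]=\pH$. This is the value of $d$ that
minimizes the posterior loss
$d^2E[1/p_{i,\nu}\mid\X]-2d+E[p_{i,\nu}\mid\X]$, where $0\cdot\infty=0$.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:moment}.}\ \
By \eqref{eq:f}, $f_{\z}(t)=t^{\alpha-1}h(t)Q(t)$, where
\begin{align*}
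Q(t)=\prod_{\nu=1}^N(s_\nu+t)^{-(z_\nu+m)},\qquad
h(t)=e^{-\beta t}g(t)\prod_{\nu=1}^N\prod_{k=1}^{z_\nu+m}\frac{s_\nu+t}{s_\nu+t-k}.
\end{align*}
Every factor of $h$ is positive and nonincreasing, and $Q$ decreases to zero.
Hence $\int_u^\infty h(t)\{-Q'(t)\}\,dt\le h(u)Q(u)$ for all $u>0$. Multiplying
by $(\alpha+1)u^\alpha$ and integrating over $u$, we obtain from Tonelli's
theorem
\begin{align*}
\int_0^\infty t^{\alpha+1}h(t)\{-Q'(t)\}\,dt\le(\alpha+1)\int_0^\infty uf_{\z}(u)\,du.
\end{align*}
The integrand on the left equals $t^2f_{\z}(t)\sum_{\nu=1}^N(z_\nu+m)/(s_\nu+t)$,
and division by $\int_0^\infty f_{\z}(t)\,dt$ gives the lemma.
\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:main}.}\ \
The hypotheses force $r\ge m\ge3$. Both estimators have entries in $[0,1]$, so
all terms of \eqref{eq:expand} are bounded for fixed $\p$. The strict inequality
in \eqref{eq:pyth} holds because $\pU>\pH$ whenever $X_{i,\nu}\ge1$. By
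\eqref{eq:expand}, it remains to show that
\begin{align*}
C=E\Big[\sum_{\nu=1}^n\sum_{i=1}^m
\Big\{\frac{(\pU-\pH)\,\pH}{p_{i,\nu}}-(\pU-\pH)\Big\}\Big]\ge0.
\end{align*}

We first eliminate $p_{i,\nu}$. Fix $(i,\nu)$, and let $\x^+$ be $\x$ with its
$(i,\nu)$ entry increased by one. By \eqref{eq:model},
$P(\X=\x^+)/p_{i,\nu}=P(\X=\x)\,s_\nu/(x_{i,\nu}+1)$. This gives Hudson's
identity
\begin{align}
E\Big[\frac{\varphi(\X)}{p_{i,\nu}}\Big]
=E\Big[\frac{r+Z_\nu}{X_{i,\nu}+1}\,\varphi(\X^+)\Big] \label{eq:hudson}
\end{align}
for every bounded $\varphi$ that vanishes when $x_{i,\nu}=0$. By \eqref{eq:rec},
$s_\nu+\delta(\z+\e_\nu)=\int f_{\z}\big/\int f_{\z+\e_\nu}
=1/\langle1/(s_\nu+T)\rangle_{\z}$, so that
\begin{align*}
\pH(\x^+)=(x_{i,\nu}+1)\av{\frac1{s_\nu+T}},\qquad
(\pU-\pH)(\x^+)=\frac{x_{i,\nu}+1}{s_\nu}\av{\frac T{s_\nu+T}}.
\end{align*}
Taking $\varphi=(\pU-\pH)\,\pH$ in \eqref{eq:hudson} and summing over $i$ and
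$\nu$, we find that $C=E[\sum_{\nu=1}^n\{A_\nu(\Z)-B_\nu(\Z)\}]$, where
\begin{align*}
A_\nu(\z)=(z_\nu+m)\av{\frac1{s_\nu+T}}\av{\frac T{s_\nu+T}},\qquad
B_\nu(\z)=\frac{z_\nu\,\delta(\z)}{(s_\nu-1)\{s_\nu-1+\delta(\z)\}},
\end{align*}
and $B_\nu(\bm0)=0$. We claim that $\sum_{\nu=1}^n(A_\nu-B_\nu)\ge0$ at every
$\z$. This is clear at $\z=\bm0$.

Fix $\z\ne\bm0$, write $\delta=\delta(\z)<\infty$, and put
\begin{align*}
w_\nu=\frac1{s_\nu(s_\nu+\delta)},\qquad b_\nu=(z_\nu+m)\av{\frac{T^2}{s_\nu+T}}.
\end{align*}
Jensen's inequality gives $\langle1/(s_\nu+T)\rangle_{\z}\ge1/(s_\nu+\delta)$.
Since $s_\nu T/(s_\nu+T)=T-T^2/(s_\nu+T)$, it follows that
\begin{align}
A_\nu\ge w_\nu\{(z_\nu+m)\delta-b_\nu\}. \label{eq:A}
\end{align}
Next, $ys_\nu/(s_\nu-1)\le y+1$ for $y\le s_\nu-1$. Using this with $y=z_\nu$
and then with $y=z_\nu+1$, we get
\begin{align}
B_\nu=w_\nu\delta\,z_\nu\,\frac{s_\nu}{s_\nu-1}\,\frac{s_\nu+\delta}{s_\nu-1+\delta}
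\le w_\nu\delta\,z_\nu\Big(\frac{s_\nu}{s_\nu-1}\Big)^2
\le w_\nu(z_\nu+2)\delta. \label{eq:B}
\end{align}
If $z_\nu\le z_\mu$, then $w_\nu\ge w_\mu$, and also $b_\nu\le b_\mu$ because
$(y+m)/(y+r+t)$ increases in $y\ge0$ when $r\ge m$. Hence
$\sum_{\nu,\mu=1}^n(w_\nu-w_\mu)(b_\nu-b_\mu)\le0$, which is Chebyshev's sum
inequality
$n\sum_{\nu=1}^nw_\nu b_\nu\le(\sum_{\nu=1}^nw_\nu)(\sum_{\nu=1}^nb_\nu)$.
Moreover, $\sum_{\nu=1}^nb_\nu\le(\alpha+1)\delta$ by Lemma~\ref{lem:moment}.
Therefore, by \eqref{eq:A}, \eqref{eq:B}, and \eqref{eq:new},
\begin{align*}
\sum_{\nu=1}^n(A_\nu-B_\nu)\ge\sum_{\nu=1}^nw_\nu\{(m-2)\delta-b_\nu\}
\ge\Big(m-2-\frac{\alpha+1}{n}\Big)\delta\sum_{\nu=1}^nw_\nu\ge0.
\end{align*}
Thus $C\ge0$, and \eqref{eq:pyth} is proved.
\hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the
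means of independent Poisson laws. \emph{J. Amer. Statist. Assoc.} {\bf 70},
698--705.
\item Ghosh, M. and Parsian, A. (1981). Bayes minimax estimation of multiple
Poisson parameters. \emph{J. Multivariate Anal.} {\bf 11}, 280--288.
\item Hamura, Y. (2022). Bayesian shrinkage approaches to unbalanced problems of
estimation and prediction on the basis of negative multinomial samples.
\emph{Jpn. J. Stat. Data Sci.}, doi:10.1007/s42081-021-00141-z.
arXiv:2010.03141.
\item Hamura, Y. and Kubokawa, T. (2020a). Bayesian shrinkage estimation of
negative multinomial parameter vectors. \emph{J. Multivariate Anal.} {\bf 179},
104653. Theorem numbers refer to arXiv:2001.09602.
\item Hamura, Y. and Kubokawa, T. (2020b). Proper Bayes minimax estimation of
parameters of Poisson distributions in the presence of unbalanced sample sizes.
\emph{Braz. J. Probab. Stat.} {\bf 34}, 728--751.
\item Hudson, H. M. (1978). A natural identity for exponential families with
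applications in multiparameter estimation. \emph{Ann. Statist.} {\bf 6},
473--484.
\item Hwang, J. T. (1982). Improving upon standard estimators in discrete
exponential families with applications to Poisson and negative binomial cases.
\emph{Ann. Statist.} {\bf 10}, 857--867.
\item Komaki, F. (2015). Simultaneous prediction for independent Poisson
processes with different durations. \emph{J. Multivariate Anal.} {\bf 141},
35--48.
\item Li, X. and Komaki, F. (2022). Improved nearly minimax prediction for
independent Poisson processes under Kullback--Leibler loss. arXiv:2209.14618.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} {\bf 9}, 1135--1151.
\item Tsui, K.-W. (1986). Multiparameter estimation for some multivariate
discrete distributions with possibly dependent components. \emph{Ann. Inst.
Statist. Math.} {\bf 38}, 45--56.
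\end{list}

\end{document}
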